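# A direct proof of the projection theorem for the group Steiner tree problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the group Steiner tree problem one looks for a cheapest subtree of a graph that meets each of several given vertex sets, called groups. For instances in which no vertex lies in all groups, Ferreira and de Oliveira Filho studied a cut formulation with an extra variable for each vertex of a root group, and used linear programming duality to describe its projection onto the edge variables. We prove their description without duality or any theorem of the alternative: the extra variables are chosen greedily, and a single exchange shows that they are feasible. The proof also handles a root group that meets every group, in which case the published statement needs a small correction.

*Keywords:* Polyhedral combinatorics; Group Steiner trees; Extended formulations; Fractional covers

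## 1. Introduction

The Steiner tree problem asks for a cheapest way to connect given terminals in a graph. Motivated by the freedom one has in placing pins on a VLSI chip, Reich and Widmayer [9] replaced each terminal by a set of alternatives. The result is the *group Steiner tree problem*. Its input is a graph $G=(V,E)$ with non-negative edge costs and a collection $\mathscr R$ of subsets of $V$, the *groups*, and its goal is a cheapest subtree that meets every group.

Polyhedra for this problem were studied by Salazar [10] and by Ferreira and de Oliveira Filho [5]. The last and most substantial theorem of [5], Theorem 9, describes the projection of an extended formulation by means of the fractional covers of one group. We regard it as the main theorem of that paper.

The difficulty is to recover the extra variables from the edge variables. In [5] this is done by contradiction: one writes a linear program for the extra variables, forms its dual, applies strong duality and extracts a violated inequality from a basic optimal solution. We know of no other proof of the theorem. Its closest relative is the theorem of Bondareva [2] and Shapley [11] on cores of games, whose classical proofs also rest on duality or separation (see [1]). Elementary proofs of Farkas' lemma, such as [4,7], can make these arguments self-contained, but they come on top of the steps just listed.

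In this paper we construct the extra variables directly. We give a price to each set that may occur in a cover, and then lower the prices of the singletons as far as the projected inequalities allow. The final singleton prices are the missing variables. The only background needed is the elementary Lemma 2 on vertices, which is also implicit in [5] and which we prove.

The initial prices and the easy inclusion are taken from [5]. Shrinking an object until it is minimal and then reading off a solution is an old idea. It appears in Rado's proof of Hall's theorem [8] and in the proof of the Hahn–Banach theorem by minimal sublinear functionals (see [12]). Our contribution is its use here, where only singletons have to be treated and one exchange finishes the proof.

Section 2 fixes the notation. Since facets are the other main topic of [5], it also records a short common derivation of the two facet theorems of that paper. The projection theorem is proved in Section 3, which depends only on Section 2.1.

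## 2. The polyhedron and its facets

### 2.1. The polyhedron

Throughout, $G=(V,E)$ is a finite graph and, as in [5], no vertex lies in all groups of $\mathscr R$. We write $x(A):=\sum_{a\in A}x(a)$, we denote the incidence vector of $A$ by $\chi^A$, and we let $\delta(S)$ be the set of edges with exactly one end in $S$.

A set $S\subseteq V$ *covers* $\mathscr R$ if it meets every group, and is *deficient* otherwise. Thus singletons are deficient, and so are subsets of deficient sets. A subtree whose vertex set covers $\mathscr R$ is an *$\mathscr R$-tree*. The polyhedron that the formulations of [5] relax is

$$P^\uparrow=P^\uparrow(G,\mathscr R):=\operatorname{conv}\{\chi^{E(T)}: T\text{ an }\mathscr R\text{-tree}\}+\mathbb R^E_+ .$$

### 2.2. Facets of $P^\uparrow$

An *$\mathscr R$-partition* is a partition $\mathscr S$ of $V$ into deficient sets. Let $\Delta(\mathscr S)$ be the set of edges joining different parts, and call $\mathscr S$ *minimal* if no $\mathscr R$-partition $\mathscr S'$ has $\Delta(\mathscr S')\subsetneq\Delta(\mathscr S)$. For an edge $e$, let $\mathscr R/e$ consist of the images of the groups in the contracted graph $G/e$, where loops and parallel edges are kept.

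The next proposition contains Theorems 4 and 5 of [5], the second of which is modelled on a result of Chopra and Rao [3]. The proof uses coordinate projection, a standard device for blocking polyhedra [6], and we claim no new idea in it.

**Proposition 1.** *Suppose that $G$ has an $\mathscr R$-tree.*

(i) *For an $\mathscr R$-partition $\mathscr S$, the inequality $x(\Delta(\mathscr S))\ge1$ defines a facet of $P^\uparrow$ exactly when $\mathscr S$ is minimal.*

(ii) *A facet-defining inequality of $P^\uparrow(G/e,\mathscr R/e)$, extended by coefficient $0$ on $e$, defines a facet of $P^\uparrow(G,\mathscr R)$.*

**Proof.** For $D\subseteq E$, the projection of $P^\uparrow$ onto $\mathbb R^D$ is

$$Q_D=\operatorname{conv}\{\chi^J: J\subseteq D,\ J\cup(E\setminus D)\text{ contains an }\mathscr R\text{-tree}\}+\mathbb R^D_+ .$$

Both polyhedra are full-dimensional. An inequality supported in $D$ defines a facet of one exactly when it defines a facet of the other. Indeed, its face in $P^\uparrow$ is closed under adding the vectors $\chi^{\{f\}}$, $f\notin D$, which span the kernel of the projection, so a non-empty face of this kind keeps its codimension. Since $Q_{E\setminus\{e\}}=P^\uparrow(G/e,\mathscr R/e)$, this gives (ii).

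For (i), put $D:=\Delta(\mathscr S)$, so that $E\setminus D$ contains no $\mathscr R$-tree. If $\mathscr S$ is minimal, adding any $e\in D$ to $E\setminus D$ creates an $\mathscr R$-tree, since otherwise the resulting components would contradict minimality. Hence $Q_D=\{x\ge0:x(D)\ge1\}$, and $x(D)\ge1$ defines a facet. If $\mathscr S$ is not minimal, then $x(D\setminus\{e\})\ge1$ is valid for some $e\in D$. The face $x(D)=1$ then also lies in the hyperplane $x(e)=0$, and is not a facet. □

## 3. The extended formulation and its projection

Choose a *root group* $R_0\in\mathscr R$. The polyhedron $P_2$ of [5] consists of the pairs $(x,y)\in\mathbb R_+^E\times\mathbb R_+^{R_0}$ such that

$$y(R_0)\ge1\qquad\text{and}\qquad x(\delta(S))\ge y(S\cap R_0)\quad\text{for every deficient }S\subseteq V. \tag{1}$$

Our aim is to describe $P_2^E:=\{x:(x,y)\in P_2\text{ for some }y\}$.

### 3.1. Fractional covers

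Let $\mathscr N$ be the collection of deficient subsets of $R_0$. A *fractional cover* is a vector $z\in\mathbb R^{\mathscr N}$ with

$$z\ge0\qquad\text{and}\qquad\sum_{X\ni r}z(X)\ge1\quad\text{for every }r\in R_0. \tag{2}$$

Let $\mathscr C(R_0)$ be the set of vertices of this polyhedron, that is, the fractional covers that are not the midpoint of two others. A function $\mathscr F$ on $\mathscr N$ is *$R_0$-complete* if $\mathscr F(X)$ is a deficient superset of $X$ for every $X\in\mathscr N$.

When $R_0$ is deficient, $\mathscr N$ consists of all subsets of $R_0$, and these are exactly the definitions of [5]. The other case is discussed after Theorem 3.

The following fact is standard. We include its proof to show that it involves no duality.

**Lemma 2.** *The set $\mathscr C(R_0)$ is finite. If $p\in\mathbb R_+^{\mathscr N}$ and $p^\top z\ge1$ for all $z\in\mathscr C(R_0)$, then $p^\top z\ge1$ for all fractional covers $z$.*

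**Proof.** If two fractional covers $z\ne z'$ make the same inequalities in (2) tight, then $z\pm\varepsilon(z'-z)$ are fractional covers for small $\varepsilon>0$. So a vertex is determined by its tight inequalities, and there are finitely many vertices.

If a fractional cover $z$ is not a vertex, take $d\ne0$ such that $z\pm d$ are fractional covers. As $p\ge0$, the sign of $d$ can be chosen so that $p^\top d\le0$ and $d$ has a negative entry. Move $z$ in direction $d$ as far as (2) permits. Tight inequalities stay tight, another one becomes tight, and $p^\top z$ does not increase. Finitely many such moves lead to a vertex. □

### 3.2. The projection

**Theorem 3.** *Suppose that no vertex lies in all groups. A vector $x\in\mathbb R_+^E$ belongs to $P_2^E$ if and only if*

$$\sum_{X\in\mathscr N}z(X)\,x(\delta(\mathscr F(X)))\ge1 \tag{3}$$

*for every $z\in\mathscr C(R_0)$ and every $R_0$-complete function $\mathscr F$.*

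**Proof.** If $(x,y)\in P_2$, then by (1) and (2) the left side of (3) is at least $\sum_X z(X)y(X)\ge y(R_0)\ge1$.

Conversely, let $x$ satisfy all inequalities (3). Give each $X\in\mathscr N$ the *price*

$$p(X):=\min\{x(\delta(S)): S\supseteq X,\ S\text{ deficient}\},$$

and call $p^\top z$ the price of a fractional cover $z$. Sets attaining these minima form an $R_0$-complete function, so

$$p^\top z\ge1\quad\text{for every }z\in\mathscr C(R_0). \tag{4}$$

For each $r\in R_0$ in turn, lower $p(\{r\})$ to the least non-negative value for which (4) still holds, and call this value $y(r)$. From now on $p$ denotes the final prices. We claim that $(x,y)$ satisfies (1).

By Lemma 2, every fractional cover has price at least $1$. For the cover of $R_0$ by its singletons, this says that $y(R_0)\ge1$.

Now let $S$ be deficient and put $X:=\{r\in S\cap R_0:y(r)>0\}$. Then $X\in\mathscr N$, and we may assume that $X\neq\emptyset$. For each $r\in X$, the lowering of $p(\{r\})$ was stopped by one of the finitely many inequalities (4), that is, by a cover $z_r$ of price $1$ with $z_r(\{r\})>0$. Its price is still $1$, because prices never rise and (4) is maintained. The average of the covers $z_r$, $r\in X$, therefore has price $1$ and gives positive weight to every singleton in $X$.

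In this average, take a small weight $\varepsilon>0$ from each singleton in $X$ and add $\varepsilon$ to the weight of $X$. Every element is covered exactly as much as before, so the result is a fractional cover. Its price, $1+\varepsilon\,(p(X)-y(X))$, must be at least $1$. Hence

$$y(S\cap R_0)=y(X)\le p(X)\le x(\delta(S)),$$

where the last inequality holds already for the initial price of $X$. □

For a deficient root group, Theorem 3 is precisely Theorem 9 of [5]. If $R_0$ covers $\mathscr R$, the statement in [5] has to be amended. There $\mathscr F$ must be defined on *all* subsets of $R_0$, and no such function exists, since $R_0$ has no deficient superset. The system of inequalities is then empty and admits $x=0$. But $0\notin P_2^E$, because the inequalities (1) for singletons would force $y=0$. This happens, for instance, for a single edge $ab$ with groups $\{a\}$, $\{b\}$ and $R_0=\{a,b\}$. Indexing by $\mathscr N$ removes the exception.

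The proof also identifies the vector it constructs.

**Corollary 4.** *Under the assumption of Theorem 3, let $x\in P_2^E$ and order $R_0$ as it is processed in the proof. Then $y$ is the lexicographically smallest vector with $(x,y)\in P_2$.*

**Proof.** Suppose that $(x,y')\in P_2$ and that $y'$ agrees with $y$ on the elements preceding $r$. When $r$ is reached, $p(X)\ge y'(X)$ for all $X\in\mathscr N$, by (1) for the unchanged prices and by assumption for the others. This remains true if $p(\{r\})$ is lowered to $y'(r)$, and then every fractional cover has price at least $y'(R_0)\ge1$. So the value $y'(r)$ preserves (4), and $y(r)\le y'(r)$. □

## 4. Conclusion

The description of $P_2^E$ follows from one greedy pass over the root group and one exchange. The primal and dual programs of [5], the strong duality theorem and the argument by contradiction are no longer needed. They are replaced by a feature of the problem itself: all singletons may be used in a cover, and the singletons of a deficient subset of $R_0$ may be traded for that subset.

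The construction is meant as a proof, and we make no claim about its running time, since $\mathscr C(R_0)$ can be very large. For computation one should use the flow-based separation routine of [5].
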